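# Turnkey unbiased Monte Carlo estimation of smooth functions of expectations from adaptive inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive simulators produce samples that are neither independent nor identically distributed, but whose conditional expectation is a constant $m$. Suppose that their moments of some order $p>2$ are bounded. For every infinitely differentiable $f$ on an open convex set containing $m$, we construct an exactly unbiased estimator of $f(m)$ with finite variance. It uses the order $p$, but no information on $m$ or on the size of the moments, and to first order it has the variance given by the delta method. Its cost can be given a finite moment of any order $s<s^\star$, where $s^\star=p-1$ for signed inputs and $s^\star=2(p-1)^2/p$ for positive inputs. These exponents are optimal: if $f$ is a non-polynomial function of one variable and $s>s^\star$, no estimator is unbiased, with finite variance and finite $s$th cost moment, for all such inputs. The critical number of moments for a cost with finite variance is therefore $3$, or $(3+\sqrt5)/2$ for positive inputs. When $p=2$, only affine functions of one variable have an unbiased estimator with finite variance and finite expected cost for all such inputs. The boundary case $s=s^\star$, $p>2$, is left open.

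## 1. Introduction

### 1.1. General setting

Let $f$ be a real function on an open convex set $D\subset\mathbb R^d$. We wish to estimate $f(m)$ without bias, for an unknown $m\in D$, from random vectors $X_1,X_2,\ldots$ that are adapted to a filtration $(\mathcal F_i)$ and satisfy
$$
\mathbb E[X_i\mid\mathcal F_{i-1}]=m,\qquad i\ge1. \tag{1}
$$
We call these *adaptive inputs*. They arise whenever a simulator is unbiased for each value of its parameters, and the parameters are updated from earlier draws. The inputs need not lie in $D$.

An *estimator* reads the inputs in order, stops after $N$ of them and returns $\hat f$. It may use auxiliary random variables, independent of $\mathcal F_\infty$. Thus $\mathbf 1\{N\le k\}$ and $\hat f\,\mathbf 1\{N\le k\}$ are functions of $X_1,\ldots,X_k$ and of the auxiliary variables. We call $N$ the cost.

The quality of the simulator at step $i$ is measured by the random variable $v_i:=\mathbb E[|X_i-m|^2\mid\mathcal F_{i-1}]$. We do not assume that it is bounded, since adaptation may occasionally go wrong.

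**Assumption 1.** The inputs satisfy (1) with $m\in D$. For given finite exponents $p\ge2$ and $r\ge p/2$, we have $\sup_i\mathbb E|X_i|^p<\infty$ and $\sup_i\mathbb E[v_i^r]<\infty$.

In the two cases of main interest, the last condition is automatic; see Appendix A.1.

**Lemma 2.** *Suppose that (1) holds with $m\in D$ and that $\sup_i\mathbb E|X_i|^p<\infty$, where $p\ge2$. Then Assumption 1 holds with $r=p/2$ (the signed case). If the inputs have positive coordinates, it holds with $r=p-1$ (the positive case).*

Our results are governed by the exponent
$$
s^\star:=2r\Big(1-\frac1p\Big)=\begin{cases}p-1&\text{in the signed case,}\\ 2(p-1)^2/p&\text{in the positive case.}\end{cases} \tag{2}
$$

### 1.2. Motivation and contributions

Chopin, Crucinio and Singh (2024) ask for a turnkey debiasing method for functions such as $\log x$ and $1/x$, in which both the estimate and its cost have finite variance. They truncate a Taylor series at a geometric time, and they point out two remaining difficulties. First, their variance guarantee depends on tuning parameters that a pilot run can get wrong. Second, the method needs inputs of low variance, so they advise spending effort on better inputs. The usual way to obtain better inputs is to adapt the simulator, after which the inputs are no longer independent and identically distributed (IID).

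Debiasing methods may then lose their defining property. Take $f(x)=x^2$, let $X_1$ have variance $\sigma^2$, and suppose that adaptation is perfect, so that $X_i=m$ for $i\ge2$. The multilevel estimator of Blanchet, Glynn and Pei (2019, equation (9)) has bias $\sigma^2-\sum_{k\ge0}\sigma^2/4^{k+1}=2\sigma^2/3$.

We address both difficulties, and determine the price of adaptation.

Section 2 constructs an estimator for every smooth $f$. Under the conditions of Lemma 2 with $p>2$, it is unbiased and has finite variance for every budget, however unreliable the pilot run. For large budgets it has the first-order variance of the delta method, so the gains from adaptation are retained. Its cost can be given any moment of order $s<s^\star$ (Theorem 4).

Section 3 shows that, for non-polynomial $f$ of one variable, no estimator of any kind reaches an order $s>s^\star$ (Theorem 7). Estimators whose truncation is drawn independently of the inputs cannot even exceed the order $r$, which is smaller than $s^\star$ when $p>2$. These obstructions come from adaptation. For IID inputs, two moments are enough to give our estimator and its cost a finite variance (Proposition 6).

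Section 4 treats the logarithm, the reciprocal and adaptive importance sampling. Proofs are collected in the appendices.

### 1.3. Related work

Debiasing by random truncation was developed by McLeish (2011) and Rhee and Glynn (2015). For functions of a mean, Blanchet, Glynn and Pei (2019) obtain finite variance and finite expected cost when $f$ has linear growth and a Hölder gradient near $m$, and the inputs have more than three moments. Moka, Kroese and Juneja (2019) study product estimators of $1/m$. Deligiannidis, Jacob, Khribch and Wang (2024) use couplings to obtain unbiased and asymptotically efficient versions of self-normalised importance sampling. These three papers, like Chopin et al. (2024), assume IID inputs. Wang, Blanchet and Glynn (2024) show how the moments of the cost control the completion time of parallel replicates.

Condition (1) underlies the analysis of adaptive importance sampling; see Delyon and Portier (2018) and Owen and Zhou (2019). Inputs with a known bounded range can be rounded at random to IID coins, but this discards the variance reduction. We know of no earlier treatment of unbiased estimation of nonlinear functions under (1) and moment bounds alone.

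Several ingredients are borrowed. Our product is the Poisson estimator of an exponential (Wagner, 1987; Beskos, Papaspiliopoulos, Roberts and Fearnhead, 2006). We make its rate depend on its running size, much as adaptive Euler schemes do (Fang and Giles, 2020). Lemma 3 is an elementary form of the exponential representations of Ehrenpreis (1970). In the lower bounds, the affine identity (14) is the representation of martingales used in betting (Waudby-Smith and Ramdas, 2024), and Lemma 11 is a bound of the type of Bhattacharyya (1946). For IID coins, links between smoothness and the moments of the cost go back to Bhandari and Bose (1990) and Nacu and Peres (2005).

### 1.4. Notations and standing assumptions

"Smooth" means infinitely differentiable on $D$; no growth condition is imposed. We write $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$ and $\bar X_n=n^{-1}\sum_{i\le n}X_i$. For a complex affine function $\Lambda(x)=\alpha+\zeta^\top x$, we put $\|\Lambda\|=1+|\alpha|+|\zeta|$. The letter $C$ denotes finite constants that may change from line to line.

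## 2. General properties of the paced estimator

### 2.1. Reduction to the exponential function

A Taylor series represents $f$ only near its expansion point, which is why that point must be tuned. We use a representation that holds on all of $D$.

**Lemma 3.** *Let $f$ be smooth on the open convex set $D$. There exist a random complex affine function $\Lambda$ and a continuous function $\kappa:D\to[0,\infty)$ such that $\|\Lambda\|$ has moments of all orders and*
$$
f(x)=\mathbb E\,e^{\Lambda(x)},\qquad \operatorname{Re}\Lambda(x)\le\kappa(x),\qquad x\in D. \tag{3}
$$

The proof is in Appendix A.2, and Section 4.1 gives explicit choices.

### 2.2. Paced estimator

The Poisson estimator of an exponential is a product of factors $1+\eta V_j$ with a fixed step $\eta$. Under adaptation, one large factor may be followed by many others. We therefore divide the step by the running maximum of the product. Large inputs then accumulate additively, and the algorithm slows down after seeing one. A Russian roulette step keeps these slow runs rare.

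Fix a budget $n\ge3$, exponents $\beta\in(0,1]$ and $b\ge0$, and an arbitrary point $x_*\in D$. Set
$$
n_0=\lfloor n/\log n\rfloor,\qquad a_j=\frac1{n_0}\Big(1+\frac j{n_0}\Big)^{\beta-1}.
$$

**Algorithm 1 (paced estimator).**

1. Let $x_0$ be the average of the $X_i$ with $n_0/2<i\le n_0$. If $x_0\notin D$, or $|x_0|+e^{\kappa(x_0)}>\log n$, replace $x_0$ by $x_*$.
2. Draw independently $\Lambda$, a uniform variable $U$ on $(0,1)$, and standard exponential variables $\mathcal E_1,\mathcal E_2,\ldots$. Set $\mu_0=\Lambda(x_0)$, $t_0=0$ and $P_0=H_0=1$.
3. For $j=1,2,\ldots$, set
$$\eta_j=a_j/H_{j-1},\qquad t_j=t_{j-1}+\eta_j\mathcal E_j .$$
Leave the loop if $t_j>1$ or $UH_{j-1}^b>1$. Otherwise read $X_{n_0+j}$ and set
$$V_j=\Lambda(X_{n_0+j})-\mu_0,\quad P_j=P_{j-1}(1+\eta_jV_j),\quad H_j=\max\{H_{j-1},|e^{\mu_0t_j}P_j|\}.$$
4. Let $\tilde X$ be the average of $X_{n_0+1},\ldots,X_n$, and return $\hat f_n$ as defined in (4).

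To define the output, imagine that the recursion in step 3 is never interrupted. Put
$$
R=\sup\{j:t_j\le1\},\qquad S=\sum_{j\le R}\eta_jV_j,\qquad \Gamma=e^{\mu_0}(P_R-1-S),
$$
and
$$
\hat f_n:=f(x_0)+\nabla f(x_0)^\top(\tilde X-x_0)+\mathbf 1\{UH_R^b\le1\}\,H_R^b\operatorname{Re}\Gamma. \tag{4}
$$
If the loop is left at step $j$ with $UH_{j-1}^b>1$, the last term is zero. Otherwise $R=j-1$. Hence (4) can always be computed, in $O(N)$ arithmetic operations once $\Lambda$ is drawn.

### 2.3. Variance and cost

**Theorem 4.** *Let $f$ be smooth on the open convex set $D$. Let $p>2$ and $p/2\le r\le p-1$, choose*
$$
0<\beta<r/p,\qquad 0\le b<p-2,
$$
*and put $s=\beta(p+b)$. For all inputs satisfying Assumption 1, the following hold.*

1. *For every $n\ge3$, $\ \mathbb E\hat f_n=f(m)$, $\ \operatorname{var}\hat f_n<\infty$ and $\mathbb E[N^s]<\infty$.*
2. *We have $N\ge n$ and, as $n\to\infty$, $\ \mathbb E[(N-n)^s]=O\big((n/\log n)^s\big)$.*
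3. *As $n\to\infty$,*
$$
\mathbb E\Big[\big\{\hat f_n-f(m)-\nabla f(m)^\top(\bar X_n-m)\big\}^2\Big]=O\Big(\frac1{n\log n}\Big).
$$

*Every $s\in(0,s^\star)$ is obtained for some choice of $\beta$ and $b$.*

For instance, $(\beta,b)=(2/5,1)$ gives a cost with finite variance for all adaptive inputs with bounded fourth moments. For positive inputs with bounded third moments, one may take $(\beta,b)=(3/5,1/2)$.

The next result shows that the estimator profits from successful adaptation.

**Corollary 5.** *Assume the conditions of Theorem 4, with $s\ge1$.*

1. *If $\operatorname{cov}(X_i)\to\Sigma$, then $\mathbb E[N]\operatorname{var}\hat f_n\to\nabla f(m)^\top\Sigma\nabla f(m)$.*
2. *If $r=p/2$ and $\|X_i-m\|_p=O(i^{-\rho})$ for some $\rho>0$, then $\operatorname{var}\hat f_n=O\big(n^{-1-2\rho}(\log n)^C\big)$. The algorithm does not use $\rho$.*

Two moments are enough when the conditional variances are better controlled.

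**Proposition 6.** *Let $f$ be smooth on $D$, and let Assumption 1 hold with $p=2$ and some $r\ge1$. Take $b=0$ and $\beta\in(0,1]$ with $\beta<r/2$. For every $n\ge3$, $\hat f_n$ is unbiased, has finite variance and satisfies $\mathbb E[N^{2\beta}]<\infty$.*

In particular, $(\beta,b)=(1,0)$ gives an estimate and a cost with finite variance whenever the $v_i$ are bounded by an unknown constant. This covers all IID inputs with finite variance.

The three results are proved in Appendices A.3–A.5.

## 3. Limits that apply to all estimators

### 3.1. The critical exponent

In this section $d=1$. Let $I=\mathbb R$ and $r=p/2$ in the signed case, and let $I=(0,\infty)$ and $r=p-1$ in the positive case.

**Theorem 7.** *Let $p\ge2$, $s>0$, and let $f$ be any function on an open interval $D\subset I$. Suppose that an estimator satisfies*
$$
\mathbb E\hat f=f(m),\qquad \mathbb E[\hat f^2]<\infty,\qquad \mathbb E[N^s]<\infty
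$$
*for all $m\in D$ and all $I$-valued adaptive inputs such that $\mathbb E|X_i-m|^p$ is bounded and tends to zero.*

1. *If $s>s^\star$, then $f$ is a polynomial.*
2. *If $N$ depends only on the auxiliary variables and $s>r$, then $f$ is a polynomial.*
3. *If $p=2$ and $s\ge1$, then $f$ is affine.*

The proof is in Appendix B. Note that the estimator is only required to work for simulators whose error vanishes in the long run.

**Remark 8.** The following heuristic, which the proof makes precise, explains (2). An input of size $t$ may occur with probability $t^{-p}$. It leaves the estimator with a nonlinear function of $m$, of size $t$, still to be estimated. On this rare event the simulator may have conditional variance $t^{p/r}$, so that about $t^{p/r}$ further inputs are needed. To keep its variance finite, the estimator must read them with probability at least $t^{2-p}$. Hence $\mathbb P(N>t^{p/r})$ is at least of order $t^{2-2p}$.

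### 3.2. Relative merits of independent and data-dependent truncation

For a smooth non-polynomial $f$, Theorems 4 and 7 give the following requirements on $p$ for an unbiased estimator with finite variance.

| Requirement on the cost | Signed inputs | Positive inputs |
|---|---|---|
| Finite mean | possible if and only if $p>2$ | possible if and only if $p>2$ |
| Finite variance | possible if $p>3$, impossible if $p<3$ | possible if $p>\frac{3+\sqrt5}2$, impossible if $p<\frac{3+\sqrt5}2$ |
| Finite variance, drawn independently of the inputs | impossible if $p<4$ | impossible if $p<3$ |

A geometric truncation with a fixed parameter has moments of all orders. By Theorem 7(2), no finite $p$ makes it safe for all adaptive inputs.

## 4. Examples

### 4.1. Reciprocal, ratio and logarithm

Let $G$ have density $ue^{-u}$ on $(0,\infty)$, let $\Theta$ be uniform on $(0,2\pi)$, and let $W$ be uniform on $(0,1)$, all independent. Define
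$$
\Lambda_1(x)=\log2+G-G^2x,\qquad \Lambda_2(y)=-\mathrm i\Theta+e^{\mathrm i\Theta}y .
$$
For $x>0$ we have $\mathbb Ee^{\Lambda_1(x)}=\int_0^\infty2ue^{-u^2x}\,du=1/x$ and $\Lambda_1(x)\le\log2+1/(4x)$. Also $\mathbb Ee^{\Lambda_2(y)}=y$ and $\operatorname{Re}\Lambda_2(y)\le|y|$.

Thus (3) holds for $1/x$ with $\Lambda_1(x)$, and for $y/x$ with $\Lambda_1(x)+\Lambda_2(y)$. The ratio covers gradients of log-likelihoods. Since $\log x=\int_0^1(x-1)/\{1+w(x-1)\}\,dw$, the logarithm is obtained with
$$
\Lambda(x)=\Lambda_2(x-1)+\Lambda_1\big(1+W(x-1)\big),\qquad \kappa(x)=|x-1|+\log2+\frac1{4\min(1,x)} .
$$

### 4.2. Adaptive importance sampling

Let $\pi=\tilde\pi/\mathcal Z$ be a target density. Draw $Y_i$ from a positive proposal density $q_i$ fitted to the earlier draws, and put $w_i=\tilde\pi(Y_i)/q_i(Y_i)$. The inputs $X_i=(w_i,w_i\varphi(Y_i))$ satisfy (1) with $m=(\mathcal Z,\mathcal Z\pi(\varphi))$.

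Suppose that they have bounded moments of some order $p>2$, and that their covariances converge to those under a limiting proposal $q$. Algorithm 1 then gives exactly unbiased estimators of $\log\mathcal Z$ and $\pi(\varphi)$. By Corollary 5, their work-normalised variances tend to
$$
\int\frac{\pi^2}q-1\qquad\text{and}\qquad\int\frac{\pi^2}q\{\varphi-\pi(\varphi)\}^2 .
$$
These are the asymptotic variances of the usual biased estimators run with $q$ from the start.

Condition (1) also holds for the normalising constant estimates of successive sequential Monte Carlo runs, when each run uses temperatures and kernels fixed from the previous runs.

## 5. Conclusion

With bounded moments of order $p>2$, any smooth function of the mean can be estimated without bias from adaptive inputs. This needs no tuning to the unknown distribution and loses nothing to first order. The price of adaptation lies in the tail of the cost, whose critical exponent for non-polynomial functions of one variable is (2).

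We have not decided whether the order $s=s^\star$ is attainable when $p>2$. The constants in Algorithm 1 were chosen to keep the proofs short, and its performance at small budgets has not been studied numerically. Its estimates of a positive quantity may be negative.

## Appendix A. Proofs of Sections 1 and 2

### A.1. Proof of Lemma 2

The first claim is Jensen's inequality. For a positive scalar input, Jensen's inequality under the conditional law tilted by $X_i/m$ gives
$$\mathbb E[X_i^2\mid\mathcal F_{i-1}]^{p-1}\le m^{p-2}\,\mathbb E[X_i^p\mid\mathcal F_{i-1}].$$
Apply this to each coordinate and take expectations. ∎

### A.2. Proof of Lemma 3

If $f\equiv0$, take $\Lambda=\mathrm i\Theta$ with $\Theta$ uniform on $(0,2\pi)$.

Otherwise, let $\emptyset=K_0\subset K_1\subset\cdots$ be compact convex subsets of $D$ whose interiors cover $D$. Let $(\chi_j)_{j\ge1}$ be a smooth partition of unity on $D$, supported in a locally finite family of closed balls $F_j\subset D$. Let $k(j)$ be the largest $k$ with $K_k\cap F_j=\emptyset$. By local finiteness, $k(j)\to\infty$. By separation, there is a real affine function $h_j$ with $h_j\le0$ on $K_{k(j)}$ and $h_j\ge1$ on $F_j$.

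The function $f\chi_je^{-\lambda h_j}$ is supported in $F_j$, and it and each of its derivatives are uniformly $O(e^{-\lambda/2})$ as $\lambda\to\infty$. We may therefore choose $\lambda_j>0$ so that its Fourier representation
$$
f(x)\chi_j(x)e^{-\lambda_jh_j(x)}=\int e^{\mathrm i\omega^\top x}c_j(\omega)\,d\omega
\quad\text{satisfies}\quad
\int\big(|\omega|+\|\lambda_jh_j\|\big)^j|c_j(\omega)|\,d\omega\le2^{-j}.
$$
Let $c=\sum_j\int|c_j|\in(0,1]$. Draw $(J,\omega)$ with density $|c_j(\omega)|/c$, and set
$$
\Lambda(x)=\log c+\mathrm i\arg c_J(\omega)+\mathrm i\omega^\top x+\lambda_Jh_J(x),\qquad \kappa(x)=\sup_j\max\{0,\lambda_jh_j(x)\}.
$$
On each $K_k$, only finitely many $h_j$ take positive values. Hence $\kappa$ is finite and continuous, and (3) follows by summing over $j$. In $\mathbb E\|\Lambda\|^k$, the terms with $j\ge k$ are summable by construction. The other terms are finite because each $c_j$ is a Schwartz function. ∎

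### A.3. Preliminary inequalities

We use the inequalities of Doob, Burkholder and Rosenthal (Hall and Heyde, 1980, Chapter 2) in the following forms. Let $q\ge2$. Martingale differences $d_j$ satisfy
$$
\Big\|\sup_k\Big|\sum_{j\le k}d_j\Big|\Big\|_q\le C_q\Big\|\Big(\sum_j|d_j|^2\Big)^{1/2}\Big\|_q. \tag{5}
$$
Nonnegative variables $z_j$ adapted to a filtration $(\mathcal G_j)$ satisfy
$$
\Big\|\Big(\sum_jz_j^2\Big)^{1/2}\Big\|_q\le C_q\Big\|\Big(\sum_j\mathbb E[z_j^2\mid\mathcal G_{j-1}]\Big)^{1/2}\Big\|_q+C_q\Big(\sum_j\|z_j\|_q^q\Big)^{1/q}. \tag{6}
$$
The latter follows by giving the $z_j$ independent random signs. For $q=2$ its last term can be omitted.

Put $A_k=\sum_{j\le k}a_j$. The $a_j$ are nonincreasing and at most one, so
$$
1+A_k\ge1+ka_k\ge(1+k/n_0)^\beta. \tag{7}
$$
Moreover, for any random index $\tau$, random variable $Y$ and $q\ge1$,
$$
\sum_{j\le\tau}a_j\mathcal E_j\le Y\quad\text{implies}\quad\mathbb E[A_\tau^q]\le C_q(1+\mathbb E[Y^q]). \tag{8}
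$$
To see this, fix $x>0$ and let $k$ be the first index with $A_k\ge x$. Since $1+a\ge2^a$ on $[0,1]$,
$$\mathbb P\Big(\sum_{j\le k}a_j\mathcal E_j\le A_k/2\Big)\le e^{A_k/2}\prod_{j\le k}(1+a_j)^{-1}\le e^{-x/6}.$$
Hence $\mathbb P(A_\tau\ge x)\le\mathbb P(Y\ge x/2)+e^{-x/6}$, and (8) follows by integration.

### A.4. Moments of the paced product

Assume the conditions of Theorem 4 or of Proposition 6. In this subsection all expectations are conditional on $\Lambda$. We write $x\lesssim y$ if $x\le C(\|\Lambda\|\log n)^Cy$, where the deterministic constant $C$ does not depend on $\Lambda$, $n$ or any running index. Define
$$
\mu=\Lambda(m),\qquad\nu=\mu-\mu_0,\qquad\delta=|x_0-m|,
$$
$$
B=\sup_{i>n_0}\big\{\|X_i-x_0\|_p+\|v_i+\delta^2\|_r^{1/2}\big\},\qquad
\varepsilon=\|\delta\|_p+\|\tilde X-m\|_p+Bn^{-1/2}.
$$
Step 1 of the algorithm gives $\delta\le C\log n$, so $B\lesssim1$. It also gives a deterministic $L$ with $1\le L\le C\log n$ and $e^{\kappa(m)},e^{\kappa(x_0)}\le L$. Thus $|e^{\mu t}|\le L$ and $|e^{\mu_0t}|\le L$ for $t\in[0,1]$.

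For large $n$, step 1 accepts every point of a fixed ball around $m$. Then $\delta$ is at most a constant times the error of the pilot average. By (5), it follows that
$$
\varepsilon\le C(\log n)^Cn^{-1/2}. \tag{9}
$$
Finally, put $\gamma=\min\{1,(p-2-b)/2\}$ and $q=p/(1+\gamma)\ge2$. We have $\gamma>0$ in Theorem 4 and $\gamma=0$ in Proposition 6.

**Lemma 9.** *The index $R$ is almost surely finite, and $H_R\le e^{\kappa(m)}+\Delta$ for a variable $\Delta$ with $\|\Delta\|_p\lesssim\varepsilon$. Moreover,*
$$
\|\Gamma\|_q\lesssim\varepsilon^{1+\gamma},\qquad\mathbb E[\Gamma\mid\mathcal F_{n_0}]=e^\mu-e^{\mu_0}(1+\nu).
$$

*Proof.* **Step 1: martingale differences.** Let $\mathcal G_j=\sigma(\mathcal F_{n_0+j},\mathcal E_1,\ldots,\mathcal E_j)$. Let $\phi_j$ be a bounded, continuous, $\mathcal G_{j-1}$-measurable random function on $[t_{j-1},1]$. Put $d_j=0$ if $t_{j-1}>1$, and otherwise
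$$
d_j=\mathbf 1\{t_j\le1\}\phi_j(t_j)V_j-\frac\nu{\eta_j}\int_{t_{j-1}}^{t_j\wedge1}\phi_j(u)\,du. \tag{10}
$$
Given $\mathcal G_{j-1}$, the variable $V_j$ has mean $\nu$ and is independent of $t_j-t_{j-1}$, which is exponential with mean $\eta_j$. Both terms in (10) therefore have conditional expectation
$$\frac\nu{\eta_j}\int_{t_{j-1}}^1\phi_j(u)e^{-(u-t_{j-1})/\eta_j}\,du,$$
and the $d_j$ are martingale differences. With $\xi_j=|V_j|+|\nu|\mathcal E_j$, they satisfy $|d_j|\le\xi_j\sup_{[t_{j-1},t_j\wedge1]}|\phi_j|$.

Set $\bar v_j=\mathbb E[\xi_j^2\mid\mathcal G_{j-1}]$ and
$$Q_k^2=\sum_{j\le k}\mathbf 1\{t_{j-1}\le1\}a_j^2\xi_j^2 .$$
By the definition of $B$, we have $\|\xi_j\|_p\lesssim B$ and $\|\bar v_j\|_r\lesssim B^2$. In particular $\|Q_k\|_p<\infty$.

**Step 2: the product follows an exponential.** Let $Z(t)=e^{\mu_0t}P_j$ for $t_j\le t<t_{j+1}$, and define
$$
M(t)=Z(t)-1-\mu\int_0^tZ(u)\,du,\qquad\Delta_k=\sup_{t\le t_k\wedge1}|Z(t)-e^{\mu t}|.
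$$
Take $\phi_j(u)=\eta_je^{\mu_0u}P_{j-1}$. Since $|e^{\mu_0t_{j-1}}P_{j-1}|\le H_{j-1}$, the choice of $\eta_j$ gives $|\phi_j|\le La_j$.

The function $Z$ jumps by $\phi_j(t_j)V_j$ at $t_j$ and solves $Z'=\mu_0Z$ between jumps. Hence $M(t_j)=\sum_{i\le j}d_i$ whenever $t_j\le1$. For $t\in[t_{j-1},t_j)\cap[0,1]$, we have $|M(t)-M(t_{j-1})|\le La_j\xi_j$. By (5),
$$\Big\|\sup_{t\le t_k\wedge1}|M(t)|\Big\|_p\lesssim\|Q_k\|_p.$$
Variation of constants gives
$$Z(t)-e^{\mu t}=M(t)+\mu\int_0^te^{\mu(t-u)}M(u)\,du,$$
so $\|\Delta_k\|_p\lesssim\|Q_k\|_p$. Also, since $a_j=H_{j-1}\eta_j$ and $t_{k\wedge R}\le1$,
$$\sum_{j\le k\wedge R}a_j\mathcal E_j\le H_{k\wedge R}\le e^{\kappa(m)}+\Delta_k .$$
By (8),
$$
\|A_{k\wedge R}\|_p\lesssim1+\|Q_k\|_p. \tag{11}
$$

**Step 3: closing the estimate.** Put $\theta=1-p/(2r)\in[0,1)$. If $j\le k$ and $t_{j-1}\le1$, then (7) gives $(1+j/n_0)^\beta\le2+A_{k\wedge R}$. Hence
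$$
\sum_{j\le k}\mathbf 1\{t_{j-1}\le1\}a_j^2\bar v_j\le(2+A_{k\wedge R})^{2\theta}\,\Omega,
\qquad\Omega:=\frac1{n_0^2}\sum_{j\ge1}\Big(1+\frac j{n_0}\Big)^{\beta p/r-2}\bar v_j .
$$
Since $\beta<r/p$, Minkowski's inequality gives $\|\Omega\|_r\lesssim B^2/n$. If $p>2$, then $(1-\beta)p>p-r\ge1$, so
$$\Big(\sum_ja_j^p\Big)^{1/p}\le Cn_0^{1/p-1}\lesssim n^{-1/2}.$$
Apply (6) with exponent $p$, then Hölder's inequality with $1/p=\theta/p+1/(2r)$, and then (11). This gives
$$
\|Q_k\|_p\lesssim Bn^{-1/2}(1+\|Q_k\|_p)^\theta .
$$
As $\theta<1$ and $B\lesssim1$, we obtain first $\|Q_k\|_p\lesssim1$ and then $\|Q_k\|_p\lesssim\varepsilon$, uniformly in $k$.

Since $A_k\to\infty$, (11) now shows that $R<\infty$. The increasing limits $Q=\lim Q_k$ and $\Delta=\lim\Delta_k$ satisfy $\|Q\|_p+\|\Delta\|_p\lesssim\varepsilon$, and $H_R\le e^{\kappa(m)}+\Delta$.

**Step 4: the correction.** With $\phi_j=\eta_j$, the differences (10) sum to $S-\nu$. By (5), $\|S-\nu\|_p\lesssim\varepsilon$.

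Next take $\phi_j(u)=\eta_j\{e^{\mu(1-u)}e^{\mu_0u}P_{j-1}-e^\mu\}$. The function $e^{\mu(1-u)}Z(u)$ goes from $e^\mu$ to $Z(1)$ on $[0,1]$, and between jumps its derivative is $-\nu$ times itself. So the differences (10) now sum to
$$
\Psi:=Z(1)-e^\mu-e^\mu(S-\nu).
$$
We have $|\phi_j|\le2L^2a_j$ on $[t_{j-1},1]$, and $|\phi_j|\le La_j\Delta$ on $[t_{j-1},t_j\wedge1]$. Hence $|d_j|\le2L^2\Delta^\gamma a_j\xi_j$. By (5) and Hölder's inequality,
$$\|\Psi\|_q\lesssim\|\Delta\|_p^\gamma\|Q\|_p\lesssim\varepsilon^{1+\gamma}.$$
Both martingales are bounded in $L^2$, so $S-\nu$ and $\Psi$ have conditional mean zero given $\mathcal F_{n_0}$. Since $Z(1)=e^{\mu_0}P_R$,
$$
\Gamma=\Psi+(e^\mu-e^{\mu_0})(S-\nu)+\{e^\mu-e^{\mu_0}(1+\nu)\},
$$
which gives the conditional mean of $\Gamma$.

Finally, $|e^\Lambda|\le L$ on the segment from $x_0$ to $m$, and $\delta\lesssim1$. Therefore
$$
|e^\mu-e^{\mu_0}|\lesssim\delta\lesssim\delta^\gamma,\qquad|e^\mu-e^{\mu_0}(1+\nu)|\lesssim\delta^2\lesssim\delta^{1+\gamma}. \tag{12}
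$$
Hölder's inequality gives $\|\Gamma\|_q\lesssim\varepsilon^{1+\gamma}$. ∎

### A.5. Proof of Theorem 4, Corollary 5 and Proposition 6

**Variance.** Let $T$ be the last term of (4). Integrating out $U$ and using $2/q+b/p\le1$, Lemma 9 gives
$$
\mathbb E[T^2\mid\Lambda]\le\mathbb E\big[|\Gamma|^2H_R^b\mid\Lambda\big]\lesssim\varepsilon^{2+2\gamma}.
$$
This bound can be integrated over $\Lambda$, because $\|\Lambda\|$ has all moments.

By dominated convergence, $\nabla f(x)=\mathbb E[\zeta e^{\Lambda(x)}]$. Put
$$\varrho=f(m)-f(x_0)-\nabla f(x_0)^\top(m-x_0).$$
Averaging (12) over $\Lambda$ bounds $|\nabla f(x_0)-\nabla f(m)|$ by $\delta^\gamma$ and $|\varrho|$ by $\delta^{1+\gamma}$, up to factors $C(\log n)^C$. Since
$$
\hat f_n-f(m)-\nabla f(m)^\top(\tilde X-m)=\{\nabla f(x_0)-\nabla f(m)\}^\top(\tilde X-m)-\varrho+T,
$$
and $2(1+\gamma)\le p$, we obtain
$$
\big\|\hat f_n-f(m)-\nabla f(m)^\top(\tilde X-m)\big\|_2\le C(\log n)^C\varepsilon^{1+\gamma}. \tag{13}
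$$
In particular the variance is finite.

**Unbiasedness.** Integrating out $U$, applying Lemma 9 and averaging over $\Lambda$ gives $\mathbb E[T\mid\mathcal F_{n_0}]=\varrho$. By (1), the first two terms of (4) have total conditional mean $f(m)-\varrho$.

**Cost.** Let $\tau$ be the number of inputs read in step 3, so that $N=\max(n,n_0+\tau)$. The exit rule gives
$$\sum_{j\le\tau}a_j\mathcal E_j\le Y:=\min(H_R,U^{-1/b}),$$
where $Y=H_R$ if $b=0$. As $U$ is independent of $H_R$, we have $\mathbb P(Y>y)\le y^{-b}\mathbb P(H_R>y)$. Thus $\mathbb E[Y^{p+b}]\le C\,\mathbb E[H_R^p]$, which is bounded in $n$ by Lemma 9 and (9). By (7) and (8), $\mathbb E[(\tau/n_0)^{\beta(p+b)}]$ is bounded in $n$.

This proves Proposition 6 and parts 1 and 2 of Theorem 4. The supremum of $\beta(p+b)$ over the permitted exponents is $(r/p)(2p-2)=s^\star$.

**Efficiency.** When $\gamma>0$, (9) shows that the square of the bound (13) is $o(1/(n\log n))$. By orthogonality of martingale differences,
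$$\mathbb E|\tilde X-\bar X_n|^2\le\frac{Cn_0}{n(n-n_0)}=O\Big(\frac1{n\log n}\Big).$$
This proves part 3. Corollary 5(1) follows, because $\operatorname{cov}(\bar X_n)=n^{-2}\sum_{i\le n}\operatorname{cov}(X_i)$ and $\mathbb E[N]/n\to1$.

If $r=p/2$, Jensen's inequality gives $B\le2\sup_{i>n_0}\|X_i-x_0\|_p$. The argument for (9) then gives, for large $n$,
$$\varepsilon\le C(\log n)^Cn^{-1/2}\sup_{i>n_0/2}\|X_i-m\|_p.$$
Corollary 5(2) follows from (13). ∎

## Appendix B. Proof of Theorem 7

### B.1. Structure of unbiased estimators

Call a law of $I$-valued inputs *simple* if it satisfies (1) and is supported on finitely many sequences, each eventually equal to $m$. For fixed $m$, the simple laws form a convex set.

For a finite sequence $h$ in $I$, of length $|h|$, let $\mathbb E_{h,m}$ denote expectation over the auxiliary variables when the estimator is fed $(h,m,m,\ldots)$. This sequence has positive probability under a simple law whose inputs equal $m$ after time $|h|$. Indeed, draw the $i$th input independently from a law with mean $m$ that charges $h_i$ and at most one other point. Hence
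$$G_h(m):=\mathbb E_{h,m}\hat f$$
is finite, and $G_\emptyset=f$.

**Lemma 10.** *Under the hypotheses of Theorem 7, the following hold.*

*(a) For each $m\in D$ there is a constant $C_m$ such that every simple law with mean $m$ satisfies*
$$\mathbb E[\hat f^2+N^s]\le C_m\Big(1+\sup_i\mathbb E|X_i-m|^p\Big).$$

*(b) There are functions $g_h$ on $D$ such that*
$$
G_{(h,x)}(m)=G_h(m)+(x-m)\,g_h(m),\qquad x\in I. \tag{14}
$$

*(c) For $m,m'\in D$,*
$$
|G_h(m)-G_h(m')|\le\mathbb P_{h,m'}(N>|h|)^{1/2}\big\{(\mathbb E_{h,m}\hat f^2)^{1/2}+(\mathbb E_{h,m'}\hat f^2)^{1/2}\big\}.
$$

*(d) If $s\ge p-1$ and every $g_h$ is a polynomial of degree less than $\ell$, then $f$ is a polynomial of degree at most $\ell$.*

*Proof.* (a) Otherwise there are simple laws with $\sup_i\mathbb E|X_i-m|^p=K_j$ and $\mathbb E[\hat f^2+N^s]\ge4^j(1+K_j)$, for $j\ge1$. Mix them with weights $2^{-j}/(1+K_j)$, and put the remaining mass on the constant sequence. The mixture satisfies (1). Its centred $p$th moments are at most one and tend to zero, by dominated convergence. Yet $\mathbb E[\hat f^2+N^s]=\infty$, a contradiction.

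(b) Take the simple law described before the lemma. Modify it only after $h$, by drawing the next input from the law with mean $m$ on two points $x<m<y$. The estimator is unbiased under both laws, so
$$
\frac{G_{(h,x)}(m)-G_h(m)}{x-m}=\frac{G_{(h,y)}(m)-G_h(m)}{y-m}.
$$
The common value depends on neither $x$ nor $y$, which gives (14).

(c) The event $\{N\le|h|\}$, and the output on that event, are the same for the two continuations. Apply the Cauchy–Schwarz inequality on its complement.

(d) Let $m'<m$ in $D$, and let $h_k$ consist of $k$ copies of $m'$. Then $G_{h_k}(m')=f(m')$ and $\mathbb P_{h_k,m'}(N>k)=o(k^{-s})$.

Consider the simple law with mean $m$ whose first $k$ inputs independently equal $m'+2k(m-m')$ with probability $1/(2k)$, and $m'$ otherwise. It produces $h_k$ with probability at least $1/2$, and its centred $p$th moments are $O(k^{p-1})$. By (a), $\mathbb E_{h_k,m}\hat f^2=O(k^{p-1})$.

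Since $s\ge p-1$, (c) gives $G_{h_k}(m)\to f(m')$. Iterating (14), we obtain
$$
\frac{f(m)-f(m')}{m-m'}=\lim_{k\to\infty}\sum_{i=0}^{k-1}g_{h_i}(m).
$$
A pointwise limit of polynomials of degree less than $\ell$ is such a polynomial. So $f$ is a polynomial of degree at most $\ell$ on $D\cap(m',\infty)$. As $m'$ is arbitrary, it is one on $D$. ∎

We will use the following consequence of (a). Fix $h$, $m$ and a point $x_-\in I$ below $m$. For large $t$, draw the input after $h$ from the law on $\{x_-,t\}$ with mean $m$. Then $(h,t)$ has a probability $c_t$ of exact order $1/t$. After $(h,t)$, use any simple continuation with centred $p$th moments $O(t^p)$, and continue the other histories with the constant $m$. The resulting law has centred $p$th moments $O(t^{p-1})$. Hence
$$
\mathbb E[\hat f^2+N^s\mid\text{the inputs begin with }(h,t)]=O(t^p). \tag{15}
$$

### B.2. Inputs with a large variance

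For large $v$, let $\pi_{v,m}$ be the law with mean $m$ on $\{-\sqrt v,\sqrt v\}$ in the signed case, and on $\{1/v,v\}$ in the positive case. For fixed $m$, its variance is of exact order $v$ and its centred $p$th moment is $O(v^r)$.

Fix distinct nodes $m_0,\ldots,m_\ell\in D$, and let $\partial$ be the divided difference over them. It annihilates polynomials of degree less than $\ell$.

**Lemma 11.** *Feed the estimator $h$, then $k$ IID draws from $\pi_{v,m}$, where $1\le k\le v$, and then the constant $m$. Suppose that $\mathbb E\hat f^2\le K_1$ and $\mathbb E[N^s]\le K_2$ at every node $m$. For large $v$,*
$$
|\partial G_h|\le CK_1^{1/2}\big\{K_2^{1/2}k^{-s/2}+(k/v)^{\ell/2}\big\},
$$
*where $C$ depends only on the nodes.*

*Proof.* By (14), the expectation of $\hat f$ in this experiment is $G_h(m)$. By the Cauchy–Schwarz and Markov inequalities, the event $\{N>|h|+k\}$ contributes at most $(K_1K_2k^{-s})^{1/2}$.

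Let $\sigma^2$ be the variance of $\pi_{v,m_0}$. The likelihood ratio of $\pi_{v,m}$ to $\pi_{v,m_0}$ is $1+(m-m_0)\psi(x)$, where $\psi(x)=(x-m_0)/\sigma^2$. The remaining contribution is therefore
$$
\mathbb E\Big[\hat f\,\mathbf 1\{N\le|h|+k\}\prod_{i=1}^k\{1+(m-m_0)\psi(X_{|h|+i})\}\Big],
$$
with the expectation taken at $m_0$. This is a polynomial in $m-m_0$.

The variables $\psi(X_{|h|+i})$ are independent and centred, with variance $\sigma^{-2}$. Products over distinct sets of indices are thus orthogonal, and the coefficient of degree $j$ has modulus at most
$$K_1^{1/2}\binom kj^{1/2}\sigma^{-j}\le K_1^{1/2}\frac{(Ck/v)^{j/2}}{\sqrt{j!}}.$$
Only the degrees $j\ge\ell$ contribute to $\partial$. Summing over them gives the claim. ∎

### B.3. Proof of parts 1 and 2

Suppose that $s>s^\star$. Choose $\vartheta\in(0,1)$ with $s(1-\vartheta)>s^\star$, and an integer $\ell>r/\vartheta$. Fix $h$ and the nodes. Apply Lemma 11 to $(h,t)$, with $v=t^{p/r}$ and $k=\lfloor v^{1-\vartheta}\rfloor$. By (15), we may take $K_1,K_2=O(t^p)=O(v^r)$. Thus, as $t\to\infty$,
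$$
\partial G_{(h,t)}=O\Big(t^{\,p-s(1-\vartheta)p/(2r)}+v^{(r-\vartheta\ell)/2}\Big)=o(t),
$$
because $s^\star p/(2r)=p-1$.

On the other hand, (14) gives $\partial G_{(h,t)}=t\,\partial g_h+O(1)$. So $\partial g_h=0$ for every choice of nodes, and $g_h$ is a polynomial of degree less than $\ell$. Since $s>s^\star\ge p-1$, Lemma 10(d) proves part 1.

For part 2, choose $\vartheta$ with $s(1-\vartheta)>r$, and again $\ell>r/\vartheta$ and $k=\lfloor v^{1-\vartheta}\rfloor$. Apply Lemma 11 to the empty sequence. Lemma 10(a) gives $K_1=O(v^r)$, and $K_2$ is constant because $N$ does not depend on the inputs. Letting $v\to\infty$ gives $\partial f=0$ for every choice of nodes. ∎

### B.4. Proof of part 3

We may take $s=1$. By Lemma 10(d), it suffices to show that $g_h(m)=g_h(m')$ for all $h$ and all $m'<m$ in $D$.

**Step 1: summable weights.** We claim that there are $w_i>0$ with $\sum_iw_i<\infty$ such that every simple law with mean $m$ satisfies
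$$
\mathbb E\hat f^2\le C_m+\sum_iw_i\,\mathbb E(X_i-m)^2. \tag{16}
$$
Consider first the simple laws whose inputs equal $m$ after time $k$. The vectors
$$\big(\mathbb E\hat f^2-C_m-C_m\mathbb E(X_i-m)^2\big)_{i\le k}$$
form a convex subset of $\mathbb R^k$. By Lemma 10(a), this set misses the open positive orthant. A separating hyperplane gives (16) for these laws, with nonnegative weights that sum to $C_m$.

Take a coordinatewise limit of the weights along a subsequence of values of $k$. Each simple law involves only finitely many weights, so (16) is preserved. Adding $2^{-i}$ makes the weights positive.

**Step 2: the slopes are small.** For every finite sequence $h'$,
$$
g_{h'}(m)^2\le w_{|h'|+1}. \tag{17}
$$
Indeed, take a simple law that gives $h'$ a probability $c>0$ and equals $m$ after time $|h'|$. After $h'$, replace the next input by a draw from $\pi_{v,m}$, whose variance we denote by $\sigma_v^2$. By (14) and (16),
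$$c\,g_{h'}(m)^2\sigma_v^2\le\mathbb E\hat f^2\le C+c\,w_{|h'|+1}\sigma_v^2,$$
with $C$ independent of $v$. Letting $v\to\infty$ proves (17).

**Step 3: the slopes are constant.** Fix $K>1$. Let $t\to\infty$ and put $k=\lceil Kt^2\rceil$. The constants $C$ below do not depend on $K$ or $t$.

Let $h'$ be $(h,t)$ followed by $k$ copies of $m'$, and let $J$ be the set of positions of these copies. As $(w_i)$ is summable, the Cauchy–Schwarz inequality gives
$$\Sigma_k:=\sum_{i\in J}\sqrt{w_i}=o(\sqrt k)=o(t).$$
By (14) and (17),
$$
G_{h'}(m')=G_{(h,t)}(m'),\qquad G_{h'}(m)=G_{(h,t)}(m)+o(t). \tag{18}
$$
By (15) at $m'$, we have $\mathbb E_{h',m'}[\hat f^2+N]\le Ct^2$. In particular $\mathbb P_{h',m'}(N>|h'|)\le C/K$.

To bound $\mathbb E_{h',m}\hat f^2$, use the law with mean $m$ that reaches $(h,t)$ with probability $c_t$. After $(h,t)$, let the inputs at the positions $i\in J$ be independent, equal to $m'+(m-m')/\rho_i$ with probability $\rho_i=\sqrt{w_i}/(2\Sigma_k)$, and equal to $m'$ otherwise. They have mean $m$ and variance at most $(m-m')^2/\rho_i$. With probability at least $1/2$ they all equal $m'$. So (16) gives
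$$
\tfrac12c_t\,\mathbb E_{h',m}\hat f^2\le Ct+2c_t(m-m')^2\Sigma_k^2,
$$
and hence $\mathbb E_{h',m}\hat f^2\le Ct^2+o(t^2)$.

Lemma 10(c) and (18) now give
$$|G_{(h,t)}(m)-G_{(h,t)}(m')|\le CK^{-1/2}t+o(t).$$
Divide by $t$ and use (14) to obtain $|g_h(m)-g_h(m')|\le CK^{-1/2}$. Since $K$ is arbitrary, $g_h$ is constant. Lemma 10(d) with $\ell=1$ shows that $f$ is affine. ∎
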